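# THE PRICE OF CONVERGENCE: OPTIMAL REGRET EXPONENTS FOR LEARNING FROM NOISY PAYOFFS IN UNBOUNDED MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study monotone games with unbounded action spaces in which each player observes one noisy payoff per stage. We ask how small the players' regret can be if play is also to converge to a Nash equilibrium. Regret $\tilde O(T^{1/2})$ is attainable from payoffs alone, and it is compatible with convergence when noisy gradients are observed. We prove that under noisy payoff feedback the two goals are incompatible, and we determine the critical exponent. Over games of all finite dimensions that have an equilibrium and $C^1$ payoffs with gradients of linear growth, the exponent is $3/4$. If the pseudo-gradient is Lipschitz, it is $2/3$. An uncoupled, single-timescale perturbation method attains these exponents up to logarithmic factors, and its realized play converges almost surely. For every smaller exponent and every learning rule, even a centralized one, there is a three-player game in which, almost surely, either the regret bound fails or play is unbounded. Three players with scalar actions already rule out $\tilde O(T^{1/2})$.

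## 1 INTRODUCTION

A learning rule for a repeated game is usually asked to do two things. It should have small regret, so that each player has a reason to use it. It should also lead to equilibrium when everyone uses it. In unconstrained monotone games with noisy *gradient* feedback, these demands do not conflict: optimistic gradient methods with separated learning rates converge and have regret $\tilde O(T^{1/2})$ (Hsieh et al., 2022).

Our starting point is the SPOG algorithm (Anonymous), whose iterates converge in unconstrained monotone games when each player observes only one exact *payoff* per stage. That work does not bound regret. It belongs to the family of simultaneous perturbation methods, whose classical regret bounds are $T^{3/4}$ for Lipschitz payoffs and $T^{2/3}$ for smooth ones (Flaxman et al., 2005; Saha and Tewari, 2011). For a single learner both bounds are suboptimal, since other methods achieve $\tilde O(T^{1/2})$ (Bubeck et al., 2017). One might therefore expect a better payoff-based method to recover everything that gradients provide.

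We show that no such method exists when payoffs are noisy. For learning that converges in unbounded monotone games of arbitrary dimension, the classical exponents are optimal.

| Result | Actions | Feedback | Regret, up to logarithms | Self-play in monotone games |
|---|---|---|---|---|
| Flaxman et al. (2005) | Compact | Payoff | $T^{3/4}$ | not studied |
| Saha and Tewari (2011) | Compact | Payoff, smooth | $T^{2/3}$ | not studied |
| Bubeck et al. (2017) | Compact | Payoff | $T^{1/2}$ | not studied |
| Hsieh et al. (2022) | Unbounded | Noisy gradient, smooth | $T^{1/2}$ | converges |
| SPOG (Anonymous) | Unbounded | Exact payoff, smooth | none given | converges |
| **Theorem 4.1** | Unbounded | Noisy payoff | $T^{3/4}$; $T^{2/3}$ if smooth | converges |
| **Theorem 4.2** | Unbounded | Noisy payoff | any smaller exponent | unbounded in some game |

*Table 1: Regret and convergence. In the last row, the dimension of the game depends on the exponent.*

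**Contributions in the context of related work.** All results concern the games of Assumption 1 below.

1. We prove that, under Gaussian payoff noise, regret below the critical exponent forces unbounded play in some game (Theorem 4.2). The game does not depend on the horizon, the regret is ordinary external regret, and the players may pool all their observations.
2. We give a finite-horizon version in games with a unique equilibrium near the origin (Theorem 4.3). It also bounds the number of noisy queries needed to find a bounded approximate coarse correlated equilibrium.
3. We match the critical exponent with an uncoupled algorithm whose realized play converges almost surely (Theorem 4.1). It uses one timescale and no Lipschitz constant, and it covers pseudo-gradients that are merely continuous.

## 2 PRELIMINARIES

### 2.1 Monotone Games in Normal Form

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{D_i}$ and receives $u_i(x)$, where $x=(x_i,x_{-i})\in\mathbb R^D$. Write $v_i=\nabla_{x_i}u_i$, and let $v=(v_i)_i$ be the pseudo-gradient. All norms are Euclidean. Fix a smoothness exponent $\nu\in[0,1]$.

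**Assumption 1.** Each $u_i$ is $C^1$, and there are constants $L,G$ such that, for all $x,x'$:

- (i) $\|v(x)-v(x')\|\le L(1+\|x\|+\|x'\|)^{1-\nu}\|x-x'\|^\nu$;
- (ii) $\langle v(x)-v(x'),x-x'\rangle\le0$;
- (iii) the set $\mathcal X_\star=\{x:v(x)=0\}$ is nonempty;
- (iv) $\|\nabla u_i(x)\|\le G(1+\|x\|)$ for every $i$.

For $\nu=1$ these are the conditions under which SPOG is analyzed. For $\nu=0$, condition (i) follows from (iv). By (ii), each $u_i$ is concave in $x_i$, so $\mathcal X_\star$ is the set of Nash equilibria.

### 2.2 Feedback and Solution Concepts

At stage $n$ the players simultaneously choose a profile $A_n$, and player $i$ observes $\hat u_{n,i}=u_i(A_n)+\xi_{n,i}$. We write $\mathbb E_n$ for expectation given the history before stage $n$.

**Assumption 2.** Given the history and $A_n$, each $\xi_{n,i}$ has mean zero and variance at most $\sigma^2(1+\|A_n\|)^4$.

The upper bound allows $\sigma=0$. The lower bounds use *Gaussian noise*, meaning that the $\xi_{n,i}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

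A *rule* selects $A_n$ as a measurable function of an independent random seed and of all past actions and observations. It is *uncoupled* if each player uses only their own observations and private randomness. The regret of player $i$ against a fixed action $x_i$ is

$$\mathrm{Reg}_{T,i}(x_i)=\sum_{n=1}^T\big[u_i(x_i,A_{n,-i})-u_i(A_n)\big].$$

For a distribution $\lambda$ on profiles, put

$$\mathrm{Gain}_i(\lambda;x_i)=\int\big[u_i(x_i,y_{-i})-u_i(y)\big]\,d\lambda(y).$$

A distribution with no positive gain is a coarse correlated equilibrium. For the empirical distribution of play, the gain equals $\mathrm{Reg}_{T,i}(x_i)/T$.

### 2.3 Related Work

**First-order feedback.** Hsieh et al. (2022) combine convergence with $\tilde O(T^{1/2})$ regret under noisy gradients. Gadjov and Pavel (2023) show that adding a filtered copy of the state, their *heavy anchor*, makes continuous-time gradient play converge in monotone games. The mean dynamics of our algorithm are theirs, up to a linear change of variables.

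**Zeroth-order feedback.** On compact domains, $\tilde O(T^{1/2})$ regret is attainable for all bounded concave payoffs (Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026). Restarting such a method on slowly growing balls extends the guarantee to each fixed action of an unbounded space, but nothing then keeps play bounded. Van der Hoeven et al. (2020) obtain the exponents $3/4$ and $2/3$ on unbounded domains with polynomial dependence on the comparator, and ask for the exponent $1/2$. Theorem 4.3 shows what such a guarantee costs in self-play.

Bravo et al. (2018) prove convergence of payoff-based learning in compact strictly monotone games. Tatarenko and Kamgarpour (2019, 2020) and Dong et al. (2025) treat merely monotone games. In particular, Tatarenko and Kamgarpour (2020) combine convergence with a regret bound and leave its tightness open.

**Lower bounds.** Shamir (2013) proves $\Omega(T^{1/2})$ bounds for a single learner. Hu et al. (2016) show that the classical exponents cannot be improved by using only the bias and variance of a gradient estimator. That is a restriction on the method, and $\sqrt T$ algorithms avoid it. Fiegel et al. (2025) bound the last-iterate rate of uncoupled learning in matrix games. Our lower bounds apply to all rules, and they require only bounded play, with no rate of convergence.

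### 2.4 The Gradient Estimator

We use a one-point estimator in the sense of Spall (1997). As in Tatarenko and Kamgarpour (2019), it takes a score-function form, here with a compactly supported kernel. Let

$$g(t)=\tfrac{15}{16}(1-t^2)^2,\qquad S(t)=-\frac{g'(t)}{g(t)}=\frac{4t}{1-t^2},\qquad |t|<1.$$

Given a pivot $Z_{n,i}$ and a radius $\delta_n$, player $i$ draws $W_{n,i}$ with independent coordinates of density $g$, and sets

$$A_{n,i}=Z_{n,i}+\delta_nW_{n,i},\qquad V_{n,i}=\delta_n^{-1}\,\hat u_{n,i}\,S(W_{n,i}),\tag{1}$$

where $S$ acts coordinatewise. This estimator is unbiased for the mean gradient *at the profile actually played*. Monotonicity can therefore be applied at that profile, leaving an error of order $\delta_n^{1+\nu}$ instead of $\delta_n^\nu$.

## 3 A SINGLE-TIMESCALE PERTURBATION METHOD

Define

$$\alpha_\nu=\frac12+\frac1{4+2\nu},\qquad\text{so that}\quad \alpha_0=\frac34,\quad\alpha_1=\frac23 .$$

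As in SPOG, the iterates are projected onto slowly growing balls.

**Assumption 3.** The sequence $R_n\ge1$ is nondecreasing, unbounded and $O(n^{1/10})$. With $\ell_n=\log(n+2)$, the other parameters are

$$\delta_n=n^{-1/(4+2\nu)},\qquad \eta_n=n^{-\alpha_\nu}R_n^{-2}\ell_n^{-2}.$$

Let $\Pi_n$ be the projection onto the centered ball of radius $R_n$.

> **Algorithm 1** (player index suppressed). Set $X_1=Y_1=0$. At stage $n$:
>
> 1. Set $Z_n=X_n+Y_n$.
> 2. Play $A_n$, observe the payoff, and form $V_n$ by (1).
> 3. Set $X_{n+1}=\Pi_n(X_n+\eta_nV_n)$.
> 4. Set $Y_{n+1}=(1-\eta_n)\,\Pi_n(Y_n+\eta_nV_n)$.

The players share the schedule in Assumption 3, but need not know $L$, $G$, $\sigma$ or $N$. Without projections, the mean dynamics are $\dot X=v(Z)$ and $\dot Z=X-Z+2v(Z)$. These have the form of SPOG's two updates, run at the same speed.

In statements about Algorithm 1, $C$ denotes a constant that may change from line to line. It depends only on $L,G,\sigma,D$, $\max_i|u_i(0)|$, and the constant $K$ below.

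**Lemma 3.1.** *Under Assumptions 1–3, suppose that player $i$ follows Algorithm 1 and that $\|A_{n,-i}\|\le KR_n$ for all $n$, with $K$ deterministic. Then*

$$\mathbb E_nV_{n,i}=\mathbb E_nv_i(A_n),\qquad \mathbb E_n\|V_{n,i}\|^2\le \frac{CR_n^4}{\delta_n^{2}},\qquad \big|\mathbb E_n\langle v_i(A_n),A_{n,i}-Z_{n,i}\rangle\big|\le CR_n\delta_n^{1+\nu}.$$

Complete proofs of all numbered statements appear in Section 4 or the Appendix.

## 4 RESULTS AND ANALYSIS

### 4.1 Statement of Main Results

**Theorem 4.1 (Convergence at the critical exponent).** *Let Assumptions 1–3 hold.*

*(a) Suppose that player $i$ follows Algorithm 1, while the others play arbitrarily subject to $\|A_{n,-i}\|\le KR_n$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that, for all $T$ and $x_i$,*

$$\mathrm{Reg}_{T,i}(x_i)\le \Xi\,R_T^4\,\ell_T^2\,T^{\alpha_\nu}+C\|x_i\|^2\,\#\{n:R_n<\|x_i\|\}.\tag{2}$$

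*(b) If all players follow Algorithm 1, then (2) holds for each of them, and $A_n$ converges almost surely to a Nash equilibrium. Moreover, for every $x^\star\in\mathcal X_\star$ and $r>0$,*

$$\mathbb P\Big(\sup_n\|A_n\|\ge r\Big)\le \frac{C(1+\|x^\star\|^2)}{r^2}.\tag{3}$$

With $R_n=\ell_n$, the regret against each fixed action is $O(T^{\alpha_\nu}\log^6T)$. With $R_n=n^\kappa$ for a small $\kappa>0$, the exponent is $\alpha_\nu+4\kappa$ and the dependence on the comparator is polynomial.

For the lower bounds, let $k\ge1$ be an integer and put

$$\alpha_{\nu,k}=\frac12+\frac1{4+2\nu}\cdot\frac{k}{k+4}.$$

Then $\alpha_{\nu,k}>1/2$ for every $k$, and $\alpha_{\nu,k}\uparrow\alpha_\nu$ as $k\to\infty$. For example, $\alpha_{1,1}=8/15$.

**Theorem 4.2 (Smaller regret forces unbounded play).** *Fix $\nu$, $k$ and Gaussian noise. There is a family $(\mathcal G_c)_{c\in[-1/2,1/2)^k}$ of three-player games, with action dimensions $(k,k,1)$, that satisfy Assumption 1 with $L,G$ depending only on $k$, and for which the following holds. For every rule and Lebesgue-almost every $c$, almost surely in $\mathcal G_c$, at least one of these events occurs:*

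- *$\sup_n A_{n,3}=\infty$;*
- *for some integer $x_3$, $\ \limsup_{T}\mathrm{Reg}_{T,3}(x_3)/T^\alpha=\infty$ for every $\alpha<\alpha_{\nu,k}$.*

Call $\alpha$ *attainable* if, for every choice of $N$ and of the dimensions, some rule has the following property. Whenever Assumptions 1–2 hold, almost surely $A_n$ converges to a Nash equilibrium and $\limsup_T\mathrm{Reg}_{T,i}(x_i)/T^\alpha<\infty$ for all $i$ and $x_i$.

**Corollary (The critical exponent).** *Every $\alpha>\alpha_\nu$ is attainable by an uncoupled rule. No $\alpha<\alpha_\nu$ is attainable by any rule, even if convergence is weakened to boundedness of play.*

*Proof.* Apply Theorem 4.1 with $R_n=\ell_n$, and Theorem 4.2 with $k$ so large that $\alpha_{\nu,k}>\alpha$. □

The games of Theorem 4.2 have a ray of equilibria. The theorem excludes convergence to a point, but it does not exclude approaching that ray while moving along it. In the next result the equilibrium is unique, and the game depends on the horizon.

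**Theorem 4.3 (Finite horizon).** *Fix $\nu$, $k$ and Gaussian noise. There is a constant $c_0>0$, depending only on $\nu,k,\sigma$, with the following property. Let $T\ge1$ and $R\ge1$, and let any rule play $T$ stages and then output a distribution $\lambda$ on profiles. Then there is a game with action dimensions $(k,k,1)$ such that:*

- *Assumption 1 holds with $L,G$ depending only on $k$, and $|u_i(0)|\le1$;*
- *the Nash equilibrium is unique and has norm at most $\sqrt k$;*
- *with probability at least $3/4$,*

$$\lambda\{x:x_3>R\}\ge\tfrac12\qquad\text{or}\qquad \mathrm{Gain}_3(\lambda;2R)\ge c_0\,T^{\alpha_{\nu,k}-1}.\tag{4}$$

*Remark (speed of escape).* Suppose that a rule satisfies $\mathbb E[\mathrm{Reg}_{T,3}(x_3)_+]\le C_1(1+|x_3|)^mT^\alpha$ uniformly over these games, with $m>0$ and $\alpha<\alpha_{\nu,k}$. Let $\lambda$ be the empirical distribution, and let $R$ be a small multiple of $T^{(\alpha_{\nu,k}-\alpha)/m}$, with $T$ large. By Markov's inequality, the second event in (4) has probability at most $1/4$. So, with probability at least $1/2$, play is polynomially far from the unique equilibrium during half of all stages.

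*Remark (query complexity).* Consider finding a distribution supported in the ball of radius $R$ from which no deviation of norm at most $2R$ gains more than $\varepsilon$. By (4), this takes $\Omega(\varepsilon^{-1/(1-\alpha_{\nu,k})})$ noisy payoff queries, even if the queries may be placed anywhere. As $k$ grows, the exponent tends to $3$ for $\nu=1$ and to $4$ for $\nu=0$. When $R$ is a large enough multiple of $1+\|x^\star\|$, Theorem 4.1 matches these limits up to logarithms. If deviations are confined to the *same* ball, as in a compact game, $\sqrt T$ regret gives the exponent $2$.

### 4.2 Analysis of the Algorithm

For a player's action $x$, let $E_n(x)=\|X_n-x\|^2+\|Y_n\|^2$, with the player index suppressed.

**Lemma 4.4 (Descent inequality).** *If $\|x\|\le R_n$, then*

$$E_{n+1}(x)+2\eta_n\|Y_{n+1}\|^2\le E_n(x)+2\eta_n\langle V_n,Z_n-x\rangle+2\eta_n^2\|V_n\|^2.\tag{5}$$

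*Proof.* The projection is nonexpansive, and $1+2\eta_n\le(1-\eta_n)^{-2}$. Hence

$$\|X_{n+1}-x\|^2\le\|X_n-x+\eta_nV_n\|^2,\qquad (1+2\eta_n)\|Y_{n+1}\|^2\le\|Y_n+\eta_nV_n\|^2.$$

Expand the squares and add. □

Dividing (5) by $\eta_n$ and summing over time bounds the regret. Summing it over players at an equilibrium gives a supermartingale. The additional term $\|Y_{n+1}\|^2$ then forces $Y_n\to0$. Since $Y_n$ is a moving average of gradient estimates, this excludes cycles. Appendix B gives the details.

### 4.3 Analysis of the Lower Bound

The three players choose $p\in\mathbb R^k$, $q\in\mathbb R^k$ and $s\in\mathbb R$. The construction has three features.

- Player 3 gains a little by increasing $s$, unless $q$ lies in a small hidden cube $B$. To keep both $s$ and player 3's regret small, the players must find $B$.
- This incentive is constant away from $B$, so it gives no indication of where $B$ is.
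- Monotonicity is restored by a force of size $\mu$ that pulls $q$ towards $B$. The force depends on $B$ only in the slabs $|p_l-q_l|<h$. Its dependence on $B$ therefore changes *payoffs* by only $O(\mu h)$.

Monotonicity and smoothness permit $\mu=h^{1+\nu}$, and noise hides the force as long as $\mu h\ll T^{-1/2}$. Equating these scales gives $\mu T\approx T^{\alpha_\nu}$.

**The building block.** We work with costs $f_i=-u_i$ and the field $F=-v$. Let $1/w$ be a positive integer and let $\rho\ge1$. Let $B=\prod_{l\le k}I_l$ be a closed cube of the grid of mesh $w$ in $[-\frac12,\frac12]^k$. Set

$$h=w^{(k+4)/2},\qquad\mu=h^{1+\nu},\qquad\epsilon=\frac{\mu w^2}{16},\qquad a=(k+4)(2+\nu).$$

These choices give

$$\mu h=w^{a/2},\qquad \epsilon=\frac{w^{(a-k)/2}}{16},\qquad \alpha_{\nu,k}=\frac{a+k}{2a}.\tag{6}$$

We use the following functions of one variable:

- $\pi_l$, the projection onto $I_l$;
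- $\chi(t)=(1-t^2)_+$;
- $H$, defined by $H(0)=0$ and $H'(t)=\max\{-1,\min\{t,1\}\}$;
- $\phi(t)=\int_{-\infty}^t(1-|r|)_+\,dr$, which rises from $0$ to $1$, with $\phi(\frac12)=\frac78$ and $\phi(1)=1$.

Define

$$\Psi(p,q)=\mu\sum_lH\Big(\frac{p_l-q_l}{h}\Big),\qquad J_B(p,q)=\sum_l\int_{p_l}^{q_l}\chi\Big(\frac{p_l-r}{h}\Big)\pi_l(r)\,dr,$$

$$b_B(q)=1-\Big(1-\frac{\mathrm{dist}(q,B)^2}{w^2}\Big)_+^2 .$$

Thus $b_B=0$ on $B$, and $b_B=1$ outside $B^+=\{q:\mathrm{dist}(q,B)<w\}$. The *block* with parameters $(w,\rho,B)$ has the costs

$$\begin{aligned}
f_1&=\Psi(p,q),\\
f_2&=\Psi(p,q)+\mu\big[\tfrac12\|q\|^2-J_B(p,q)\big]+\epsilon\,\phi(s/\rho)\,b_B(q),\\
f_3&=\tfrac12\min\{s,0\}^2-\epsilon\,\phi(s/\rho)\,b_B(q).
\end{aligned}\tag{7}$$

The cost $f_3$ is nonincreasing in $s$. The *blank block* $f^0$ is obtained by replacing $J_B$ with $0$ and $b_B$ with $1$. It does not depend on $B$.

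**Proposition 4.5.** *Every block satisfies Assumption 1 with $L,G$ depending only on $k$, and $|f_i(0)|\le1$. Its field vanishes at $(c,c,s)$ for all $c\in B$ and $s\ge0$. At every profile $x=(p,q,s)$, the cost vectors satisfy*

$$\|f(x)-f^0(x)\|\le k\mu h+2\epsilon\,\mathbf 1\{q\in B^+\}.\tag{8}$$

The next lemma turns (8) into a limit on what any rule can learn.

**Lemma 4.6.** *Let $f^0$ be a fixed cost vector. Let $(B,f)$ be random, with $B$ uniform on $M$ distinct grid cubes of mesh $w$, and suppose that $\|f(x)-f^0(x)\|\le\Delta+2\epsilon\mathbf 1\{q\in B^+\}$ for all $x$. If a rule plays $f$ for $T$ stages under Gaussian noise and outputs $\lambda$, then*

$$\mathbb P\Big(\lambda\{q\in B^+\}\ge\tfrac14\Big)\le\frac{4\cdot3^k}{M}+\frac1\sigma\sqrt{T\Big(\Delta^2+\frac{4\cdot3^k\epsilon^2}{M}\Big)}.\tag{9}$$

Theorem 4.3 uses one block. Theorem 4.2 adds together blocks with nested random cubes, a device borrowed from continuum-armed bandits (Kleinberg, 2004). Both proofs are in Appendix D.

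## 5 DISCUSSION

In unbounded monotone games with noisy payoffs, the regret exponents of simultaneous perturbation are the best that a convergent rule can have across all dimensions. The obstruction is statistical, since it persists under full communication. It uses unboundedness directly: on a compact interval, player 3 could avoid all regret by staying at the upper endpoint.

Several questions remain open. In a fixed dimension, our bounds leave the interval $[\alpha_{\nu,k},\alpha_\nu]$. We have not determined the logarithmic factors at the critical exponent, and the construction needs three players. Finally, the lower bounds require noise, although any positive level suffices. They make no claim about the exact-payoff model in which SPOG was analyzed.

## REFERENCES

Anonymous. Simultaneously perturbed optimistic gradient methods for payoff-based learning in games. Manuscript under double-blind review.

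A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave $N$-person games. *NeurIPS*, 2018.

S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

J. Dong, B. Wang, and Y. Yu. Uncoupled and convergent learning in monotone games under bandit feedback. *NeurIPS*, 2025.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

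D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information. *IEEE Transactions on Automatic Control*, 2023.

D. van der Hoeven, A. Cutkosky, and H. Luo. Comparator-adaptive convex bandits. *NeurIPS*, 2020.

Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.

X. Hu, L. A. Prashanth, A. György, and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*, 2016.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. *AISTATS*, 2011.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

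J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 33(1):109–112, 1997.

T. Tatarenko and M. Kamgarpour. Learning Nash equilibria in monotone games. arXiv:1904.01882, 2019.

T. Tatarenko and M. Kamgarpour. Bandit learning in convex non-strictly monotone games. arXiv:2009.04258, 2020.

## A PROPERTIES OF THE GRADIENT ESTIMATE

**Proof of Lemma 3.1.** Given the history, $W_{n,i}$ is independent of $A_{n,-i}$. The noise contributes nothing to the mean of $V_{n,i}$. Since $Sg=-g'$ and $g(\pm1)=0$, integration by parts in each coordinate of $W_{n,i}$ gives the first identity.

The projections give $\|A_{n,i}\|\le2R_n+\sqrt{D_i}$, so $\|A_n\|\le CR_n$. By Assumptions 1(iv) and 2, the second moment of $\hat u_{n,i}$ given the history and $A_n$ is at most $CR_n^4$. Since $\int S^2g=10$, the second claim follows.

Finally, $W_{n,i}$ is centered, so

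$$\mathbb E_n\langle v_i(A_n),A_{n,i}-Z_{n,i}\rangle=\delta_n\,\mathbb E_n\big\langle v_i(A_n)-v_i(Z_{n,i},A_{n,-i}),W_{n,i}\big\rangle .$$

Assumption 1(i) bounds its absolute value by $CR_n\delta_n^{1+\nu}$. □

## B CONVERGENCE PROOFS

Assumption 3 gives

$$\eta_nR_n\delta_n^{1+\nu}\le\frac1{n\ell_n^2},\qquad \frac{\eta_n^2R_n^4}{\delta_n^2}\le\frac1{n\ell_n^2},\tag{10}$$

and the right-hand side is summable.

### B.1 Proof of Theorem 4.1(a)

We suppress the index $i$ on $x$, $Z_n$ and $V_n$. Put

$$U_n=v_i(A_n)-V_n,\qquad \zeta_n=-\langle U_n,Z_n\rangle-\langle v_i(A_n),A_{n,i}-Z_n\rangle .$$

By concavity, the regret at stage $n$ is at most

$$\langle v_i(A_n),x-A_{n,i}\rangle=\langle V_n,x-Z_n\rangle+\langle U_n,x\rangle+\zeta_n.\tag{11}$$

Lemma 3.1 yields

$$\mathbb E_nU_n=0,\qquad \mathbb E_n\|U_n\|^2\le \frac{CR_n^4}{\delta_n^2},\qquad |\mathbb E_n\zeta_n|\le CR_n\delta_n^{1+\nu},\qquad \mathbb E_n\zeta_n^2\le \frac{CR_n^6}{\delta_n^2}.$$

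By (10) and Doob's $L^2$ inequality, the variable

$$\Xi_0=\sum_n\eta_n^2\|V_n\|^2+\sup_m\Big\|\sum_{n\le m}\eta_nU_n\Big\|+\sup_m\Big|\sum_{n\le m}\frac{\eta_n}{R_n}\zeta_n\Big|$$

has expectation at most $C$. In addition, $\sum_n\eta_nU_n$ is an $L^2$-bounded martingale, so it converges almost surely.

Let $n_0$ be the first $n$ with $R_n\ge\|x\|$. Each earlier stage contributes at most $C\|x\|^2$ to the left side of (11). This accounts for the last term of (2).

Now let $T\ge n_0$. For $n_0\le n\le T$ we have $E_n(x)\le5R_T^2$. Since $\eta_n$ is decreasing, (5) gives

$$\sum_{n=n_0}^T\langle V_n,x-Z_n\rangle\le\sum_{n=n_0}^T\Big[\frac{E_n(x)-E_{n+1}(x)}{2\eta_n}+\eta_n\|V_n\|^2\Big]\le\frac{3R_T^2+\Xi_0}{\eta_T}.$$

For positive nonincreasing weights $\theta_n$ and any vectors $d_n$, summation by parts gives

$$\Big\|\sum_{n=n_0}^Td_n\Big\|\le\frac2{\theta_T}\sup_m\Big\|\sum_{n\le m}\theta_nd_n\Big\|.$$

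Apply this to $U_n$ with weights $\eta_n$, and to $\zeta_n$ with weights $\eta_n/R_n$. Since $\|x\|\le R_T$, the last two terms of (11) sum to at most $4R_T\Xi_0/\eta_T$. This proves (2) with $\Xi=3+5\Xi_0$. □

### B.2 Proof of Theorem 4.1(b)

In self-play, part (a) applies with $K=2\sqrt N+\sqrt D$. From now on, $X_n,Y_n,Z_n,V_n,U_n$ denote the joint vectors.

**Step 1: boundedness.** Fix $x^\star\in\mathcal X_\star$, and let $E_n=\|X_n-x^\star\|^2+\|Y_n\|^2$. Let $n_0$ be the first $n$ with $R_n\ge\|x^\star\|$. Lemma 3.1 and monotonicity give

$$\mathbb E_n\langle V_n,Z_n-x^\star\rangle\le\mathbb E_n\langle v(A_n),A_n-x^\star\rangle+CR_n\delta_n^{1+\nu}\le CR_n\delta_n^{1+\nu}.$$

Sum (5) over the players and use (10). It follows that

$$E_n+2\sum_{m=n_0}^{n-1}\eta_m\|Y_{m+1}\|^2+\sum_{m\ge n}\frac C{m\ell_m^2},\qquad n\ge n_0,$$

is a nonnegative supermartingale. Thus, almost surely, $E_n$ converges and $\sum_n\eta_n\|Y_{n+1}\|^2<\infty$.

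For $n\le n_0$, the projections give $E_n\le C\|x^\star\|^2$. We also have $\|A_n\|\le\|x^\star\|+\sqrt{2E_n}+\sqrt D$. The maximal inequality for nonnegative supermartingales now proves (3).

**Step 2: cluster points are equilibria.** Work on the probability-one event on which the conclusions of Step 1 hold, $\sum\eta_nU_n$ converges, and $\sum\eta_n^2\|V_n\|^2<\infty$. There the iterates are bounded and $\eta_nV_n\to0$. Since $R_n\to\infty$, the projections are eventually inactive. From then on,

$$X_{n+1}-X_n=\eta_n\big(v(A_n)-U_n\big),\qquad Y_{n+1}-Y_n=\eta_n\big(v(A_n)-U_n\big)-\frac{\eta_n}{1-\eta_n}Y_{n+1}.\tag{12}$$

Since $\alpha_\nu\le3/4$ and $R_n=O(n^{1/10})$, we have $\sum\eta_n=\infty$. Fix $\theta>0$, and let $m(n)$ be the first $m$ with $\sum_{j=n}^{m-1}\eta_j\ge\theta$. By (12), as $n\to\infty$,

$$\max_{n\le j\le m(n)}\big(\|X_j-X_n\|+\|Y_j-Y_n\|\big)\le C'\theta+o(1).\tag{13}$$

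Here $C'\in(0,\infty)$ depends on the sample path but not on $\theta$.

The sum of $\eta_j\|Y_{j+1}\|^2$ over the window $n\le j<m(n)$ tends to zero. Hence so does the smallest value of $\|Y_{j+1}\|$ in the window. By (13), $\limsup\|Y_n\|\le C'\theta$. As $\theta$ is arbitrary, $Y_n\to0$, and therefore $A_n-X_n\to0$.

Summing the second identity of (12) over the window now gives $\sum_{j=n}^{m(n)-1}\eta_jv(A_j)\to0$. Let $\omega$ be the modulus of continuity of $v$ on a ball containing all $X_n$ and $A_n$. By (13), $\limsup\|v(X_n)\|\le\omega(2C'\theta)$. Letting $\theta\to0$ shows that $v(X_n)\to0$. So every cluster point of $X_n$ lies in $\mathcal X_\star$.

**Step 3: there is only one cluster point.** By Steps 1 and 2, almost surely $\|X_n-x^\star\|$ converges for every $x^\star$ in a fixed countable dense subset of $\mathcal X_\star$. By the triangle inequality, it then converges for every $x^\star\in\mathcal X_\star$. Taking $x^\star$ to be a cluster point shows that $X_n$, and hence $A_n$, converges to it. □

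## C PROPERTIES OF THE BUILDING BLOCK

### C.1 Proof of Proposition 4.5

Write $t_l=(p_l-q_l)/h$. The field of (7) is

$$\begin{aligned}
F_{1,l}&=h^\nu H'(t_l),\\
F_{2,l}&=-h^\nu H'(t_l)+\mu\big[q_l-\chi(t_l)\pi_l(q_l)\big]+\epsilon\,\phi(s/\rho)\,\partial_lb_B(q),\\
F_3&=\min\{s,0\}-\frac\epsilon\rho\,\phi'(s/\rho)\,b_B(q).
\end{aligned}$$

Let $e_l=q_l-\pi_l(q_l)$, and let $P$ be the coordinate projection onto $\{l:q_l\notin I_l\}$. Then

$$\nabla b_B=\frac4{w^2}\Big(1-\frac{\|e\|^2}{w^2}\Big)_+e,$$

and, almost everywhere,

$$\nabla^2b_B=\frac4{w^2}\Big(1-\frac{\|e\|^2}{w^2}\Big)_+P-\frac8{w^4}\mathbf 1\{\|e\|<w\}\,ee^\top .$$

Since $e=Pe$, we obtain

$$\|\nabla b_B\|\le\frac4w,\qquad\|\nabla^2b_B\|\le\frac{12}{w^2},\qquad\nabla^2b_B\succeq-\frac8{w^2}P.\tag{14}$$

**Equilibria.** If $p=q\in B$ and $s\ge0$, then $t=0$, $e=0$ and $b_B=0$. Hence $F=0$.

**Monotonicity.** For fixed parameters $F$ is Lipschitz. It therefore suffices to show that the quadratic form of its Jacobian is nonnegative almost everywhere. Take a direction $(\dot p,\dot q,\dot s)$, and put $\dot t_l=(\dot p_l-\dot q_l)/h$. The mixed terms in $\dot q$ and $\dot s$ cancel, and the form equals

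$$\mu\sum_lQ_l+\epsilon\,\phi(s/\rho)\,\dot q^\top\nabla^2b_B\,\dot q+\Big[\mathbf 1\{s<0\}-\frac\epsilon{\rho^2}\phi''(s/\rho)\,b_B\Big]\dot s^2,\tag{15}$$

where

$$Q_l=\mathbf 1\{|t_l|<1\}\big(\dot t_l^2+2t_l\pi_l\dot t_l\dot q_l\big)+\big(1-\chi(t_l)\mathbf 1\{q_l\in I_l\}\big)\dot q_l^2 .$$

Here $\pi_l$ stands for $\pi_l(q_l)\in[-\frac12,\frac12]$. There are three cases.

- If $|t_l|>1$, then $Q_l=\dot q_l^2$.
- If $|t_l|<1$ and $q_l\in I_l$, then $Q_l=(\dot t_l+t_l\pi_l\dot q_l)^2+t_l^2(1-\pi_l^2)\dot q_l^2\ge0$.
- If $|t_l|<1$ and $q_l\notin I_l$, then $Q_l=(\dot t_l+t_l\pi_l\dot q_l)^2+(1-t_l^2\pi_l^2)\dot q_l^2\ge\frac34\dot q_l^2$.

So the first term of (15) is at least $\frac34\mu\|P\dot q\|^2$. By (14) and $\epsilon=\mu w^2/16$, the second is at least $-\frac12\mu\|P\dot q\|^2$. The third is nonnegative, because $\phi''(s/\rho)\le\mathbf 1\{s<0\}$ and $0\le\epsilon b_B/\rho^2\le1$. This proves monotonicity.

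**Regularity.** The map $z\mapsto h^\nu H'(z/h)$ is bounded by $1$. Its increments are at most

$$h^\nu\min\{2,|z-z'|/h\}\le2|z-z'|^\nu .$$

All other terms of $F$ are Lipschitz with a constant depending only on $k$, by (14) and the bounds $\mu/h\le1$, $\epsilon\le w^2$ and $\rho\ge1$. Since $\|x-x'\|\le(\|x\|+\|x'\|)^{1-\nu}\|x-x'\|^\nu$, Assumption 1(i) follows.

The $l$-th summand of $J_B$ equals $\int_0^{q_l-p_l}\chi(r/h)\pi_l(p_l+r)\,dr$. Its derivative in $q_l$ is $\chi(t_l)\pi_l(q_l)$. Its derivative in $p_l$ is

$$-\chi(t_l)\pi_l(q_l)+\int_0^{q_l-p_l}\chi(r/h)\,\mathbf 1\{p_l+r\in I_l\}\,dr .$$

Both are continuous and bounded by $2$ in absolute value. Thus every term of (7) is $C^1$, and all except the two quadratic terms have gradients bounded in terms of $k$. This proves Assumption 1(iv). Also $|f_i(0)|\le\epsilon\le1$.

**Distance from the blank block.** Since $\chi(\cdot/h)$ vanishes outside $[-h,h]$, we have $|J_B|\le kh$. Moreover, $|b_B-1|\le\mathbf 1\{q\in B^+\}$. These two bounds give (8). □

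### C.2 Proof of Lemma 4.6

Let $\mathbb P$ be the joint law of $(B,f)$, the seed and the history. Let $\mathbb P^0$ be the law under which $(B,f)$ has the same distribution but the observations are generated by $f^0$. Under $\mathbb P^0$, the seed and the history are independent of $B$.

Each point of $\mathbb R^k$ lies in $B^+$ for at most $3^k$ grid cubes. Writing $q_n$ for player 2's action, we therefore have

$$\mathbb P^0(q_n\in B^+)\le\frac{3^k}M,\qquad \mathbb E^0\lambda\{q\in B^+\}\le\frac{3^k}M.$$

By Markov's inequality, the event in (9) has $\mathbb P^0$-probability at most $4\cdot3^k/M$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P^0\|\mathbb P)=\frac1{2\sigma^2}\sum_{n\le T}\mathbb E^0\|f(A_n)-f^0(A_n)\|^2\le\frac T{\sigma^2}\Big(\Delta^2+\frac{4\cdot3^k\epsilon^2}M\Big).$$

Pinsker's inequality completes the proof. □

## D LOWER BOUND PROOFS

In this appendix, $C$ depends only on $k$ and $\sigma$.

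### D.1 Proof of Theorem 4.3

Take $1/w=\lceil C_2T^{1/a}\rceil$ and $\rho=2R$, and let $B$ be uniform on all $M=w^{-k}$ cubes. Add $\frac\tau2\|x_i\|^2$ to each player's cost, in both the block and the blank block, where $\tau=\epsilon/(128R^2)$. This preserves (8) and increases $L$ and $G$ by at most $1$.

The new field $F(x)+\tau x$ is continuous and strongly monotone, so it has a unique zero $x_\tau$. For $c\in B$ and $x^\star=(c,c,0)$,

$$0\le\langle F(x_\tau),x_\tau-x^\star\rangle=-\tau\langle x_\tau,x_\tau-x^\star\rangle .$$

Hence $\|x_\tau\|\le\|x^\star\|\le\sqrt k$.

Apply Lemma 4.6 with $\Delta=k\mu h$. By (6), $\Delta^2=k^2w^a$ and $\epsilon^2/M\le w^a$. The right side of (9) is thus at most $4(3w)^k+C\sqrt{Tw^a}$. This is at most $1/4$ when the constant $C_2$ is large enough. So for some fixed $B$, with probability at least $3/4$, we have $\lambda\{q\in B^+\}<1/4$.

Suppose that this event occurs and that the first alternative of (4) fails. Then $\lambda$ gives mass at least $1/4$ to $\{s\le R,\ q\notin B^+\}$. In the unregularized block, deviating to $2R$ gains at least

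$$\epsilon\,b_B(q)\big(1-\phi(s/2R)\big).$$

This is nonnegative everywhere, and at least $\epsilon/8$ on that set. The regularization reduces the gain by at most $2\tau R^2=\epsilon/64$. Therefore, by (6),

$$\mathrm{Gain}_3(\lambda;2R)\ge\frac\epsilon{32}-\frac\epsilon{64}\ge c_0T^{-(a-k)/(2a)}=c_0T^{\alpha_{\nu,k}-1}.\qquad\square$$

### D.2 Proof of Theorem 4.2

**The games.** For $j\ge1$, let $m_j=2^{j!}$ and $w_j=1/m_j$. The corresponding grids are nested. Let $B_j(c)$ be the closure of the half-open cell of mesh $w_j$ that contains $c$. Let $f^{(j)}$ be the block with parameters $(w_j,\,j,\,B_j(c))$, and write $h_j,\mu_j,\epsilon_j$ for its constants. The game $\mathcal G_c$ has the costs

$$f=\sum_{j\ge1}2^{-j}f^{(j)}.$$

By Proposition 4.5, this series and its gradients converge locally uniformly. The sum is $C^1$ and inherits conditions (i), (ii) and (iv) of Assumption 1. Its field vanishes at $(c,c,s)$ for every $s\ge0$, so (iii) holds as well.

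**The players find each cube too late.** Fix a rule and draw $c$ uniformly. For large $j$, put

$$T_j=\Big\lfloor \frac{m_j^a}{4^jm_{j-1}^k}\Big\rfloor=m_j^{a-o(1)}.$$

Condition on $B_{j-1}$. This fixes all blocks of index less than $j$, and leaves $B_j$ uniform on $M=(m_j/m_{j-1})^k$ cubes. As the reference cost in Lemma 4.6, take the same weighted sum with every block of index at least $j$ replaced by its blank.

By (8), a block of index $j'>j$ differs from its blank by at most

$$(k+1)\mu_{j'}\le(k+1)\mu_j^{\,j+1}\le(k+1)\mu_jh_j .$$

The weights sum to at most $1$, so Lemma 4.6 applies with $\Delta=(k+1)\mu_jh_j$ and $\epsilon=\epsilon_j$. By (6), both $\Delta^2$ and $\epsilon_j^2/M$ are at most $Cm_{j-1}^km_j^{-a}$. Taking $\lambda$ to be the empirical distribution at time $T_j$, we obtain

$$\mathbb P\Big(\#\{n\le T_j:q_n\in B_j^+\}\ge\frac{T_j}4\Big)\le4\Big(\frac{3m_{j-1}}{m_j}\Big)^k+C2^{-j}.$$

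The right side is summable. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $c$, almost surely,

$$\#\{n\le T_j:b_{B_j}(q_n)=1\}\ge\tfrac34T_j\qquad\text{for all large }j.\tag{16}$$

**Bounded play incurs large regret.** Take a sample path that satisfies (16) and on which player 3's actions $s_n$ are bounded above. Choose an integer $x_3\ge1$ with $s_n\le x_3-1$ for all $n$.

In every block, player 3's cost is nonincreasing in $s$. So every block makes a nonnegative contribution to the regret against $x_3$ at every stage. For $j\ge2x_3$, the bound $\phi'\ge\frac12$ on $[0,\frac12]$ gives

$$\phi(x_3/j)-\phi(s_n/j)\ge\frac1{2j}.$$

Keeping only block $j$, and using (16) and (6), we conclude that

$$\mathrm{Reg}_{T_j,3}(x_3)\ge2^{-j}\,\epsilon_j\cdot\frac1{2j}\cdot\frac{3T_j}4=m_j^{(a+k)/2-o(1)}=T_j^{\alpha_{\nu,k}-o(1)}.$$

Hence $\mathrm{Reg}_{T_j,3}(x_3)/T_j^\alpha\to\infty$ for every $\alpha<\alpha_{\nu,k}$. □
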